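# Short proofs of variance inflation and deflation for independent Ising models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya, Mukherjee and Ogburn showed that the sample covariance of two independent Ising models is asymptotically normal, with inflated variance on subcritical lattices and unchanged or deflated variance on dense regular graphs. We give short proofs of both theorems. In each case the independence of the two samples reduces the problem to a crude approximation of one sample at a time. On lattices we delete the edges between blocks and apply the central limit theorem for independent summands. On dense graphs we reveal the spins in order, and one entropy inequality covers all temperatures. The proofs also identify the lattice variance and extend the dense result to Erdős–Rényi graphs.

## 1. Introduction

Dependence within each of two unrelated samples can make them look related. Yule [20] described this effect for time series, and Ernst, Shepp and Wyner [8] quantified it for Wiener processes. Bhattacharya, Mukherjee and Ogburn [2] took up the question for Markov random fields. They designate two theorems as main results: variance inflation for lattice Ising models [2, Theorem 1], and a universal limit for Ising models on dense regular graphs [2, Theorem 4]. We reprove both. Their Gaussian and regression results come from direct computations with quadratic forms, and we do not revisit them.

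The lattice proof in [2] uses Martin-Löf's central limit theorem for Ising fields [15], exponential decay of correlations and the random-cluster representation. Newman's theory of associated fields [16, 17] offers another route, through a covariance inequality for the characteristic functions of block sums. Random clusters have also been used to prove normal limits for the magnetization of a single field [9, 13].

The dense proof in [2] finds the joint limit of the covariance and a quadratic form, first for Gaussian variables, then for independent spins by comparing moments, and then for the Curie–Weiss model. It reaches general graphs through Le Cam's third lemma and the tightness and contiguity results of Xu and Mukherjee [19].

In this paper we avoid all existing limit theorems for Ising models and associated fields. On the lattice, changing $o(n)$ spins in each sample separately changes the inner product of the samples by only $o(\sqrt n)$. We may therefore replace each sample by one made of independent blocks. On dense graphs the covariance is a martingale plus an error, and the entropy chain rule bounds the error.

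Several ingredients are borrowed. Blocking goes back to Bernstein, and approximation by independent blocks in Hamming distance is familiar in ergodic theory [18]. The tolerance of inner products to defects in two independent inputs is the idea behind two-source extractors [3]. The chain rule and the Gibbs variational principle are combined in [12] to bound mean-field errors, and centering spins at conditional means is the theme of [4]. The closest antecedent of our entropy estimate is a bound of the same order for local fields, which Deb and Mukherjee [5] prove by exponential moments and comparison with the i.i.d. and Curie–Weiss models.

## 2. Setting

For a symmetric $n\times n$ matrix $Q$ with zero diagonal and $\beta\ge0$, the Ising model is
$$\mathbb P_{\beta,Q}(x)\propto\exp\Big(\frac\beta2x^\top Qx\Big),\qquad x\in\{\pm1\}^n.$$
Throughout, $X\sim\mathbb P_{\beta_1,Q_n}$ and $Y\sim\mathbb P_{\beta_2,Q_n}$ are independent, with sample means $\bar X$ and $\bar Y$. Their sample covariance and correlation are
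$$T_n=\frac1n(X-\bar X\mathbf 1)\cdot(Y-\bar Y\mathbf 1),\qquad \rho_n=\frac{T_n}{\sqrt{(1-\bar X^2)(1-\bar Y^2)}},\tag{2.1}$$
with $\rho_n=0$ when the denominator vanishes.

Both proofs use one observation. If $U$ and $V$ are independent random vectors and $\mathbb E[UU^\top]\preceq cI$, then conditioning on $V$ gives
$$\mathbb E(U\cdot V)^2\le c\,\mathbb E\|V\|^2.\tag{2.2}$$

## 3. Results for binary data

### 3.1. Lattice models

Let $\Lambda_n\subset\mathbb Z^d$ be a cube with $n$ sites, and let $Q_n$ be its nearest-neighbor adjacency matrix. Write $\beta_c(d)$ for the critical inverse temperature. Let $G_\beta(z)$ be the limit, as $r\to\infty$, of the correlation between the spins at $0$ and $z$ in the model on $[-r,r]^d$. This limit exists by the monotonicity recalled in Section 4.1.

**Theorem 1.** *Let $0\le\beta_1,\beta_2<\beta_c(d)$. Then $\sqrt nT_n$ and $\sqrt n\rho_n$ both converge in distribution to $N(0,v^2)$, where*
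$$v^2=\sum_{z\in\mathbb Z^d}G_{\beta_1}(z)G_{\beta_2}(z)<\infty.$$
*The variance is non-decreasing in each $\beta_i$, and $v^2\ge1+2d\tanh\beta_1\tanh\beta_2$.*

In particular $v^2>1$ when $\beta_1,\beta_2>0$. This positivity is implicit in [2, Theorem 1] and is necessary, since $v^2=1$ if either parameter vanishes. The value of $v^2$ was left open in [2].

### 3.2. Complete and dense graphs

Put $B_n=Q_n-\frac1n\mathbf 1\mathbf 1^\top$. We make two assumptions, similar to those of [5].

**Assumption A.** There is $\delta\in(0,1]$ such that $B_n\preceq(1-\delta)I$ for all large $n$.

**Assumption B.** $K_n:=\|B_n\|_F^2+\|B_n\mathbf 1\|^2+|\mathbf 1^\top B_n\mathbf 1|=o(\sqrt n)$.

Let $m(\beta)\in[0,1)$ be the largest solution of $m=\tanh(\beta m)$. It is zero exactly when $\beta\le1$. Write $m_i=m(\beta_i)$.

**Theorem 2.** *Under Assumptions A and B, for all $\beta_1,\beta_2\ge0$,*
$$\sqrt nT_n\xrightarrow{d}N\big(0,(1-m_1^2)(1-m_2^2)\big),\qquad\sqrt n\rho_n\xrightarrow{d}N(0,1).$$

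**Corollary 3.** *These limits hold in each of the following cases.*

1. *The matrices $Q_n$ are nonnegative with unit row sums and entries at most $\kappa/n$, and $nQ_n$ converges in cut distance to a graphon whose largest eigenvalue is simple.*
2. *$Q_n=\frac1n(\mathbf 1\mathbf 1^\top-I)$, the Curie–Weiss model.*
3. *$Q_n=A_n/(np_n)$, where $A_n$ is the adjacency matrix of an Erdős–Rényi graph with $p_n\sqrt n\to\infty$. Here the conditional laws given the graph converge in probability.*

Assumptions 1–4 of [2] imply case 1, so this contains [2, Theorem 4]. Case 2 gives the limit laws in [2, Theorem 2 and Corollary 3]. Case 3 includes the extension to dense Erdős–Rényi graphs anticipated there.

## 4. Proofs

### 4.1. Proof of Theorem 1

We quote two classical facts about a single Ising model.

**Random clusters** ([7]; [10, Chapters 1–3]). For every nonnegative coupling matrix $J$ there is a random graph $\omega_J$ on the sites such that giving its components independent fair signs produces a sample from $\mathbb P_{1,J}$. If $J'\le J$ entrywise, the graphs can be coupled so that $\omega_{J'}\subseteq\omega_J$.

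Thus the correlation of two spins is the probability that their sites are connected in $\omega_J$. It is nonnegative and non-decreasing in $J$, and hence non-decreasing in the domain.

**Finite susceptibility** ([1]; [6, Theorem 2.1]). If $\beta<\beta_c(d)$, then $\chi_\beta:=\sum_zG_\beta(z)<\infty$.

Set $\chi=\max(\chi_{\beta_1},\chi_{\beta_2})$.

*Step 1: cut into blocks.* Tile $\mathbb Z^d$ by cubes of side $\ell=\lceil\log n\rceil$, and call their intersections with $\Lambda_n$ blocks. Let $X'$ and $Y'$ follow the same models as $X$ and $Y$, but with all edges between different blocks deleted. Denote the covariance matrices of $X,Y,X',Y'$ by $C_1,C_2,C_1',C_2'$, extended by zero outside $\Lambda_n$. By monotonicity,
$$0\le C_s'(i,j)\le C_s(i,j)\le G_{\beta_s}(j-i),\qquad s=1,2.$$
All four matrices therefore have row sums, and so eigenvalues, at most $\chi$.

Let $o$ be a uniformly random site of $\Lambda_n$. For fixed $r$, the cube $o+[-r,r]^d$ lies inside one block with probability tending to one. Monotonicity then gives $C_s'(o,o+z)\to G_{\beta_s}(z)$ in probability for every $z$. By dominated convergence,
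$$\frac1n\sum_{i,j}(C_s-C_s')(i,j)\to0,\qquad\frac1n\sum_{i,j}C_1'(i,j)C_2'(i,j)\to v^2\le\chi.\tag{4.1}$$

*Step 2: couple.* Take nested random graphs $\omega'\subseteq\omega$ representing $X'$ and $X$. Order the sites and attach an independent fair sign to each. In both graphs, give every component the sign attached to its first site. Then $X_i=X_i'$ unless some $j$ is connected to $i$ in $\omega$ but not in $\omega'$. A union bound and (4.1) give
$$\mathbb E\|X-X'\|^2\le4\sum_{i,j}(C_1-C_1')(i,j)=o(n).$$
Construct $(Y,Y')$ in the same way, independently of $(X,X')$. By (2.2), each term on the right of
$$X\cdot Y-X'\cdot Y'=X\cdot(Y-Y')+Y'\cdot(X-X')$$
has second moment $o(n)$.

*Step 3: conclude.* The product $X'\cdot Y'$ is a sum over blocks of independent centered variables, each bounded by $\ell^d=o(\sqrt n)$. Its variance is $nv^2+o(n)$ by (4.1). Lindeberg's theorem and Step 2 yield
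$$X\cdot Y/\sqrt n\xrightarrow{d}N(0,v^2).$$
Now $\sqrt nT_n=X\cdot Y/\sqrt n-\sqrt n\bar X\bar Y$, and $\mathbb E\bar X^2,\mathbb E\bar Y^2\le\chi/n$. So $\sqrt nT_n$ and $\sqrt n\rho_n$ have the same limit.

Each $G_\beta(z)$ is nonnegative and non-decreasing in $\beta$, which proves the monotonicity of $v^2$. Finally, $G_\beta(0)=1$. For each of the $2d$ neighbors $z$ of $0$, deleting all edges except $\{0,z\}$ shows that $G_\beta(z)\ge\tanh\beta$. This gives the lower bound. ∎

### 4.2. Proof of Theorem 2

For $X\sim\mathbb P_{\beta,Q_n}$, reveal first $\bar X$ and then the spins in order. Define
$$a_k=\mathbb E[X_k\mid\bar X,X_1,\dots,X_{k-1}],\qquad\xi=X-a,\qquad u=a-\bar X\mathbf 1.$$
The $\xi_k$ are martingale differences with conditional variances $1-a_k^2$. They are orthogonal to one another and to $\bar X$. In particular, $\mathbb E[\xi\xi^\top]$ is diagonal with entries in $[0,1]$.

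We need one estimate, which is proved in the Appendix.

**Lemma 4.** *Under Assumptions A and B, for every fixed $\beta\ge0$,*
$$\mathbb E\|u\|^2=O(\log n+K_n)=o(\sqrt n),\qquad\bar X^2\xrightarrow{\mathbb P}m(\beta)^2.$$

Let $\tilde a,\tilde\xi,\tilde u$ be the corresponding vectors for $Y$. Then $nT_n=(\xi+u)\cdot(\tilde\xi+\tilde u)$. By (2.2), Cauchy–Schwarz and Lemma 4,
$$\mathbb E|nT_n-\xi\cdot\tilde\xi|\le\sqrt{\mathbb E\|u\|^2}+\sqrt{\mathbb E\|\tilde u\|^2}+\sqrt{\mathbb E\|u\|^2\,\mathbb E\|\tilde u\|^2}=o(\sqrt n).$$

Given $\bar X$, $\bar Y$ and the first $k-1$ spins of both samples, $\xi_k$ and $\tilde\xi_k$ are independent and centered. The products $\xi_k\tilde\xi_k$ are thus martingale differences, bounded by $4$. Their average conditional variance is
$$\frac1n\sum_k(1-a_k^2)(1-\tilde a_k^2)=(1-\bar X^2)(1-\bar Y^2)+O\Big(\frac{\|u\|+\|\tilde u\|}{\sqrt n}\Big).$$
By Lemma 4, this converges in probability to $(1-m_1^2)(1-m_2^2)$. The martingale central limit theorem (Lemma 5) gives the limit of $\sqrt nT_n$. The limit of $\sqrt n\rho_n$ follows from (2.1) and Slutsky's theorem. ∎

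### 4.3. Proof of Corollary 3

*Case 1.* Here $B_n\mathbf 1=0$, so $K_n=\|Q_n\|_F^2-1\le\kappa^2$. The spectrum of $B_n$ is that of the stochastic matrix $Q_n$, with one copy of the top eigenvalue $1$ replaced by $0$. When uniformly bounded kernels converge in cut distance, their $k$th largest positive eigenvalues (padded with zeros) converge for each $k$ [14, Theorem 11.54]. The limiting graphon therefore has top eigenvalue $1$. Since this eigenvalue is simple, the second largest eigenvalue of $Q_n$ is eventually at most $1-\delta$ for some $\delta\in(0,1]$.

*Case 2.* Here $B_n=-I/n$ and $K_n=1+2/n$.

*Case 3.* Write $B_n=M-I/n$, where $M=(A_n-\mathbb EA_n)/(np_n)$. The entries of $M$ above the diagonal are independent and centered, with second moments at most $1/(n^2p_n)$ and fourth moments at most $1/(n^4p_n^3)$. Hence
$$\mathbb EK_n=O(1/p_n)=o(\sqrt n),\qquad\mathbb E\|M\|_{\rm op}^4\le\mathbb E\operatorname{tr}M^4\le\frac2{np_n^2}+\frac1{n^2p_n^3}\to0.$$
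Every subsequence thus has a further subsequence along which Assumptions A and B hold almost surely. Apply Theorem 2 along it. ∎

## 5. Conclusion

The two proofs show where inflation and deflation come from. On a lattice, correlations between nearby spins survive inside the blocks, and their products add to the variance. On a dense graph with a spectral gap, once the sample mean is known, earlier spins say almost nothing about a typical later one. Only the single-site variances $1-m_i^2$ remain, and the sample correlation divides them out.

## Appendix

The following is a special case of [11, Corollary 3.1 and the remarks after it].

**Lemma 5.** *For each $n$, let $D_{n,1},\dots,D_{n,n}$ be martingale differences for a filtration $(\mathcal F_{n,k})$, bounded by a constant independent of $n$. If $\frac1n\sum_k\mathbb E[D_{n,k}^2\mid\mathcal F_{n,k-1}]$ converges in probability to a constant $\sigma^2$, then $n^{-1/2}\sum_kD_{n,k}\xrightarrow{d}N(0,\sigma^2)$.*

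**Proof of Lemma 4.** Drop the subscript $n$, and put $R=\mathbb E\|u\|^2$ and $m=m(\beta)$. Let $h(t)$ be the entropy of a sign with mean $t$, and set
$$F(t)=h(t)+\frac\beta2t^2,\qquad t\in[-1,1].$$
Since $F'(t)=\beta t-\operatorname{artanh}t$, the maximizers of $F$ are exactly $\pm m$.

*Energy.* Write $X=u+w$ with $w=\xi+\bar X\mathbf 1$. By orthogonality,
$$\mathbb E[ww^\top]=\mathbb E[\xi\xi^\top]+\mathbb E[\bar X^2]\,\mathbf 1\mathbf 1^\top.$$
The first matrix on the right is diagonal with entries in $[0,1]$, and $B_{kk}=-1/n<0$. It follows that $\mathbb E\,w^\top Bw\le K$ and $\mathbb E\|Bw\|^2\le K$. Assumption A and Cauchy–Schwarz now give
$$\mathbb E\,X^\top BX\le(1-\delta)R+2\sqrt{RK}+K\le\Big(1-\frac\delta2\Big)R+\frac{3K}\delta.$$
Since $\mathbf 1\cdot u=-\mathbf 1\cdot\xi$ is orthogonal to $\bar X$, we have $\mathbb E\|a\|^2=n\mathbb E\bar X^2+R$. Together with $X^\top QX=n\bar X^2+X^\top BX$, this yields
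$$\mathbb E\,X^\top QX\le\mathbb E\|a\|^2-\frac\delta2R+\frac{3K}\delta.\tag{A.1}$$

*Entropy.* The mean $\bar X$ takes $n+1$ values, so the chain rule for Shannon entropy gives
$$H(X)\le\log(n+1)+\sum_k\mathbb E\,h(a_k).\tag{A.2}$$

*Comparison.* Among all random sign vectors $Z$, the Ising vector $X$ maximizes $H(Z)+\frac\beta2\mathbb E\,Z^\top QZ$. Indeed, the shortfall of $Z$ is the relative entropy of its law with respect to $\mathbb P_{\beta,Q}$. Taking $Z$ to have independent coordinates of mean $m$ gives
$$H(X)+\frac\beta2\mathbb E\,X^\top QX\ge nh(m)+\frac\beta2m^2\,\mathbf 1^\top Q\mathbf 1\ge nF(m)-\frac{\beta K}2.$$
Substituting (A.1) and (A.2), we obtain
$$\sum_k\mathbb E\big[F(m)-F(a_k)\big]+\frac{\beta\delta}4R\le\log(n+1)+\frac{2\beta K}\delta.\tag{A.3}$$

Every term on the left is nonnegative, so $R=O(\log n+K)$ when $\beta>0$. When $\beta=0$, we have $F(0)-F(t)\ge t^2/2$, and (A.3) gives $R\le\mathbb E\|a\|^2\le2\log(n+1)$.

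Finally, let $k$ be uniform on $\{1,\dots,n\}$ and independent of $X$. Dividing (A.3) by $n$ shows that $F(a_k)\to F(m)$ in probability. As $F$ is continuous on $[-1,1]$ and is maximized only at $\pm m$, it follows that $a_k^2\to m^2$ in probability. Since $\mathbb E(a_k-\bar X)^2=R/n\to0$, the same holds for $\bar X^2$. ∎
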